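\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\Ecost}{\mathit{Ecost}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\K}{\mathcal{K}}

\title{Uniformly capacitated $k$-center for independent uncertain points:\\
a constant-factor approximation with overload one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $k$-center problem for uncertain data, $k$ centers are chosen before the locations of $n$ independent random points are known. We study this problem when each center can serve at most $L$ points. The points are assigned after they are realized, and the goal is to minimize
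\[
\E\Big[\min_{A:\ |A^{-1}(c)|\le L\ \forall c}\ \max_{i=1,\dots,n} d(X_i,A(i))\Big].
\]
Constant approximation factors were known for certain points with capacities and for uncertain points without capacities. To our knowledge, none was known when both are present.

For explicitly given discrete distributions in any metric space, we give a randomized polynomial-time constant-factor approximation that opens exactly $k$ centers and exceeds the capacity by at most \emph{one point}. In every realization, at most $\sqrt n$ centers use this extra place. The guarantee is relative to the optimum with capacity $L$, and the constant does not depend on $n$, $k$, $L$, the distances or the probabilities. With no overload at all, we obtain the factor $O(1+n/L^2)$. The centers found with overload one are also simultaneously good for the assigned version of the problem, and for every version in which the points are partly observed before they are assigned. The proof combines cutting planes derived from Talagrand's convex distance inequality with a rounding that controls Hall's condition at all distance scales at once.
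\end{abstract}

\noindent\textbf{Keywords.} capacitated $k$-center, uncertain points, stochastic optimization, approximation algorithm.

\section{Introduction}

Suppose that servers must be installed for clients whose positions are known only through probability distributions. There are two standard ways to use the servers. In the \emph{assigned} version of the uncertain $k$-center problem, studied by Alipour and Jafari \cite{aj} among others, each client is tied to one server in advance. The loads are then known, but a client may have to pass a nearby server on the way to its own. In the \emph{unassigned} version, each client goes to the server nearest to its actual position. Distances can be smaller by an arbitrary factor, but nothing limits the load of a server.

A system with servers of limited size needs both properties: the assignment should respond to the actual positions, and it should respect the capacities. The distance traveled by one client then depends on where all the others are. The cost is no longer a maximum of independent random variables, which is the structure used by the known algorithms for uncertain $k$-center. We show that a constant factor is still attainable, for independent clients and a common capacity, if a few servers may take one extra client.

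\subsection*{Problem Statement}

We are given a finite set $V$ of \emph{locations} and a finite set $F$ of \emph{sites} in a metric space with metric $d$. Each site can hold one center, and several sites may have the same position. There are $n$ independent uncertain points $X_1,\dots,X_n$, each given by its distribution on $V$. Distances and probabilities are rational numbers written in binary. We write $X=(X_1,\dots,X_n)$, and $x=(x_1,\dots,x_n)$ denotes a realization. We are also given positive integers $k\le |F|$ and $L$ with $n\le kL$. We may assume that $L\le n$; the case $L=n$ is the problem without capacities.

Let $C\subseteq F$ have size $k$. The \emph{load} of $c\in C$ under an assignment $A:[n]\to C$ is $|A^{-1}(c)|$. The assignment is \emph{feasible} if all loads are at most $L$. The versions of the problem differ in what is known when $A$ is chosen.

\begin{itemize}
\item \textbf{Unassigned version.} The whole realization is known. Put
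\[
\cost(x,C)=\min_{A\text{ feasible}}\ \max_i d(x_i,A(i)),\qquad \Ecost(C)=\E\,\cost(X,C).
\]
The minimum of $\Ecost(C)$ over all sets of $k$ sites is denoted by $\opt$.

\item \textbf{Assigned version.} One feasible assignment $A$ is chosen together with $C$, and the cost is $\E\max_i d(X_i,A(i))$.

\item \textbf{Partly observed version.} An \emph{observation} is any finite-valued random variable $Y$ jointly distributed with $X$, such as a list of noisy positions. We choose $C$ in advance and a feasible assignment $A_Y$ after seeing $Y$. The minimum of $\E\max_i d(X_i,A_Y(i))$ is denoted by $\opt_Y$. The two previous versions are the cases $Y=X$ and $Y$ constant.
\end{itemize}

\subsection*{Related works}

For certain points without capacities, the best polynomial-time factor, unless $\mathrm P=\mathrm{NP}$, is $2$ if every point is a site and $3$ for a general set of sites \cite{gon,hs}. For a uniform capacity, with every point a site, Bar-Ilan, Kortsarz and Peleg \cite{bkp} obtained the factor $10$, and Khuller and Sussmann \cite{ks} obtained $6$. Cygan, Hajiaghayi and Khuller \cite{chk} gave the first constant factor for nonuniform capacities, and An et al.\ \cite{an} reduced it to $9$.

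Cormode and McGregor \cite{cm} gave bicriteria algorithms for uncertain $k$-center. Guha and Munagala \cite{gm} obtained constant factors with exactly $k$ centers for both the assigned and the unassigned version, by replacing the expected maximum with a sum of truncated distances. Their theorem is the closest earlier result to ours. Alipour and Jafari \cite{aj} improved the factors for the assigned version by replacing each uncertain point with one certain point, and Alipour \cite{ali} improved them further in general metrics. For the unassigned Euclidean problem with fixed $k$, approximation schemes were given by Huang and Li \cite{hl17} in fixed dimension, and by Gelten, Monemizadeh, M\"uller and Munteanu \cite{gmmm} in any dimension. Agrawal, Saberi and Ye \cite{asy} studied $k$-center with a prescribed failure probability. None of these works on uncertain points has capacities. Independence matters in this area: for an arbitrary list of scenarios, the unassigned problem without capacities is already as hard to approximate as densest $k$-subgraph \cite{aggn}.

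Caragiannis et al.\ \cite{taxi} recently studied a related placement problem with $L=1$, $k=n$, identically distributed points, and the sum of the distances as the cost. They show that placing the centers at one random realization is a $2$-approximation. Their argument uses the fact that there is no spare capacity. When $kL>n$, deciding where to put the spare capacity is the main difficulty.

We use several known techniques. Running the ellipsoid method only until the current point can be rounded goes back to Carr et al.\ \cite{carr}. Li \cite{li} used this method for capacitated $k$-median, with inequalities that interpolate between consecutive integer numbers of centers; our function $T_U$ below is a probabilistic analogue. Our rounding uses systematic sampling \cite{madow} and Hamiltonian paths in cubes of graphs \cite{sek}. It is related to the roundings in \cite{cl,chk}. Rare events are sampled by the method of Karp, Luby and Madras \cite{klm}. Conditioning on a hierarchy of clusters to estimate expectations over uncertain points appears in \cite{hl15}.

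\section{Main results}

Fix a rational number $\epsilon\in(0,1]$, which is part of the input, and put
\[
b=\max\{0,\ \lceil\sqrt{\epsilon n}\,\rceil-L\}.
\]
Thus $b\le\sqrt{\epsilon n}$. An assignment is \emph{almost feasible} if all loads are at most $L+1$ and at most $b$ centers have load $L+1$. Define $\cost^+$ and $\Ecost^+$ in the same way as $\cost$ and $\Ecost$, using almost feasible assignments. The benchmarks $\opt$ and $\opt_Y$ always refer to feasible assignments. ``With high probability'' means with probability at least $1-2^{-n}$ over the random choices of the algorithm. We have not tried to optimize constants.

\subsection*{Unassigned capacitated $k$-center problem}

\begin{theorem}\label{main}
For independent uncertain points in any metric space and any uniform capacity $L$, a randomized polynomial-time algorithm finds, with high probability, a set $C$ of exactly $k$ sites such that
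\[
\Ecost^+(C)\le \frac{10^5}{\epsilon}\,\opt .
\]
In particular, $\epsilon=1$ gives a constant factor with all loads at most $L+1$.
\end{theorem}

Given a realization $x$, an assignment attaining $\cost^+(x,C)$ is found by maximum flow computations. For small enough $\epsilon$ the overload disappears.

\begin{theorem}\label{exact}
In the same setting, a randomized polynomial-time algorithm finds, with high probability, a set $C$ of $k$ sites with
\[
\Ecost(C)\le 10^5\max\{1,n/L^2\}\,\opt .
\]
Hence for $L\ge\sqrt n$ there is a constant-factor approximation that violates no constraint.
\end{theorem}

\subsection*{A prescribed failure probability}

\begin{theorem}\label{chance}
In the same setting, let $r>0$ and $0<\delta\le1/4$ be given, and suppose that some set $C^*$ of $k$ sites satisfies $\Pr[\cost(X,C^*)>r]\le\delta$. In time polynomial in the input size and $1/\delta$ one can find, with high probability, a set $C$ of $k$ sites with
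\[
\Pr[\cost^+(X,C)>1201\,r]\le 15\delta/\epsilon .
\]
\end{theorem}

\subsection*{Assigned and partly observed versions}

The centers can be chosen without knowing how much will later be observed.

\begin{theorem}\label{obs}
Let $C$ satisfy the inequality of Theorem \ref{main}. For every observation $Y$ there is a randomized rule that sees only $Y$, always outputs an almost feasible assignment to $C$, and has expected maximum distance at most $(2+10^5/\epsilon)\,\opt_Y$.
\end{theorem}

Table \ref{tab} lists the results for the expected cost.

\begin{table}[h]
\centering
\caption{Results for $k$ centers, independent points, capacity $L$, and any metric.}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
Version & Maximum load & Overloaded centers & Factor\\
\midrule
unassigned & $L+1$ & at most $\sqrt{\epsilon n}$ & $O(1/\epsilon)$\\
unassigned & $L$ & none & $O(1+n/L^2)$\\
all observations, same centers & $L+1$ & at most $\sqrt{\epsilon n}$ & $O(1/\epsilon)$\\
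\bottomrule
\end{tabular}
\end{table}

\begin{remark}
In \cite{aj} the centers are arbitrary points of the metric space. To cover this case, allowing centers to coincide, let $F$ consist of $k$ copies of every location; we may assume $k\le n|V|$. Moving a center to its nearest location at most doubles its distance to every location, so the approximation factors at most double.
\end{remark}

\begin{remark}
No finite factor can be obtained from the expected number of points at each location alone. Let $L\ge2$ and $k=6$, and take four distinct locations $u,u',v,v'$ with two sites at each. In one instance, $2L$ points are uniform on $\{u,u'\}$, and there are $L$ certain points at each of $v$ and $v'$. In a second instance the two pairs change roles. Both instances have $\opt=0$ and expected demand $L$ at every location. Even with capacity $L+1$, cost zero requires all four sites at $u,u'$ in the first instance and all four sites at $v,v'$ in the second. No six sites do both.
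\end{remark}

The idea of the proof is as follows. A radius suffices for a realization exactly when Hall's condition holds for every set $I$ of points. Talagrand's inequality gives a convex relaxation of all these conditions together, with a tolerance of $\sqrt{|I|}$ points for the set $I$. Now
\[
\sqrt{|I|}\le \frac L2+\frac{|I|}{2L}.
\]
One extra place per center pays for the second term. One extra center pays for the first, and our rounding finds such a center by enlarging the radius by a constant factor. This fails only if $I$ already reaches all the centers of a connected component. In that case the condition involves a single random count. Its tail probability is convex in the number of centers in the relevant range, so it can be included in the relaxation exactly.

\section{Proofs}

For a set $S$ of locations or sites, $B(S,r)$ is the set of \emph{sites} within distance $r$ of some member of $S$. For $I\subseteq[n]$ we write $x_I=\{x_i:i\in I\}$. For a vector $y$ indexed by sites, $y(S)=\sum_{c\in S}y_c$ is the \emph{mass} of $S$. Also $a^+=\max\{a,0\}$.

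For $U\subseteq V$, let $N(U)$ be the number of points realized in $U$. For integers $m\ge0$ put
\[
T_U(m)=\Pr[N(U)>Lm],
\]
and extend $T_U$ to $[0,\infty)$ by linear interpolation. Let $m_U$ be the least integer $m\ge 0$ with $T_U(m)\le1/4$. Since $N(U)$ is a sum of independent Bernoulli variables, these quantities can be computed exactly by dynamic programming.

We begin with two lemmas that describe a good solution. In both, $C^*$ is a set of $k$ sites, $r>0$, and
\[
q=\Pr[\cost(X,C^*)>r]\le 1/4 .
\]

\begin{lemma}\label{tal}
There is a function $g\ge0$ on realizations with $\E\,g(X)^2\le6q$ such that, for all $x$ and all $I\subseteq[n]$,
\[
|I|-L\,|C^*\cap B(x_I,r)|\le g(x)\sqrt{|I|}.
\]
\end{lemma}

\begin{proof}
Let $G=\{x:\cost(x,C^*)\le r\}$, and let
\[
g(x)=\max_{a\ge0,\ \|a\|_2\le1}\ \min_{x'\in G}\ \sum_{i:\,x_i\ne x'_i}a_i .
\]
Talagrand's convex distance inequality \cite[Section 4.1]{tal} states that $\E\exp(g(X)^2/4)\le1/\Pr[X\in G]$ when the coordinates of $X$ are independent. Hence $\E\,g(X)^2\le4q/(1-q)\le6q$.

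Let $I\neq\emptyset$ and $x'\in G$. A feasible assignment of radius $r$ for $x'$ sends every $i\in I$ with $x_i=x_i'$ into $C^*\cap B(x_I,r)$. So $x$ and $x'$ differ in at least $|I|-L|C^*\cap B(x_I,r)|$ coordinates of $I$. Take $a_i=1/\sqrt{|I|}$ on $I$ and $a_i=0$ elsewhere.
\end{proof}

\begin{lemma}\label{count}
\begin{enumerate}
\item[(a)] For every $U\subseteq V$, the function $T_U$ is convex on $[m_U,\infty)$.
\item[(b)] Let $U_1,\dots,U_s$ be disjoint subsets of $V$, and let $K_a\supseteq B(U_a,r)$ be sets of sites. Then $|C^*\cap K_a|\ge m_{U_a}$ for every $a$, and $\sum_aT_{U_a}(|C^*\cap K_a|)\le2q$.
\item[(c)] $\sum_i\Pr[C^*\cap B(X_i,r)=\emptyset]\le2q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use two classical facts about a sum $N$ of independent Bernoulli variables with mean $\mu$. First, $\Pr[N\ge\lfloor\mu\rfloor]\ge1/2$ \cite{js}. Second, $\Pr[N=s]$ is nonincreasing for $s\ge\lceil\mu\rceil$ \cite{dar}. For $N=N(U)$, the first fact gives $Lm_U\ge\lfloor\mu\rfloor$. By the second,
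\[
T_U(m)-T_U(m+1)=\Pr[Lm+1\le N\le Lm+L]
\]
is nonincreasing for integers $m\ge m_U$.

(b) Put $p_a=T_{U_a}(|C^*\cap K_a|)$. If $\cost(X,C^*)\le r$, then $N(U_a)\le L|C^*\cap K_a|$ for all $a$. So $p_a\le q\le 1/4$, which is the first claim. The occupation numbers of disjoint bins under independent, not necessarily identical, balls are negatively associated \cite{dr}. In particular, the probability that they all satisfy given upper bounds is at most the product of the individual probabilities. Therefore
\[
1-q\le\prod_a(1-p_a)\le\exp\Big(-\sum_ap_a\Big),
\]
and $\sum_ap_a\le-\ln(1-q)\le2q$.

(c) These $n$ events are independent, and each implies $\cost(X,C^*)>r$. The same calculation applies.
\end{proof}

\subsection*{Rounding a fractional solution}

Fix $r_0>0$ and an integer $J\ge0$, and put $r_j=2^jr_0$ for the \emph{levels} $j=0,\dots,J$. A \emph{fractional solution} is a point $y$ of
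\[
Q=\{z\in[0,1]^F: z(F)=k\}.
\]
It determines the following structure. Let
\[
D_j=\{v\in V: y(B(v,r_j))\ge1/2\}.
\]
The sets $B(v,r_j)$ with $v\in D_j$ are the \emph{balls of level $j$}. Join two sites if such a ball contains both, and let $\K_j$ be the partition of $F$ into connected \emph{components}. A component with more than one site is a union of balls. For $K\in\K_j$ put
\[
U_K=\{v\in D_j:B(v,r_j)\subseteq K\}.
\]
The sets $U_K$, $K\in\K_j$, are disjoint and their union is $D_j$. We always regard a component together with its level.

Every ball of level $j-1$ lies in a ball of level $j$, so $\K_{j-1}$ refines $\K_j$. Let $\K_{-1}$ be the partition into single sites. The \emph{children} of $K\in\K_j$ are the members of $\K_{j-1}$ contained in $K$.

\begin{lemma}\label{round}
Given $y\in Q$, one can construct in polynomial time a random set $C$ of $k$ sites, taking at most $|F|+1$ values, with the following properties for every level $j$ and every $K\in\K_j$.
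\begin{enumerate}
\item[(a)] $|C\cap K|\in\{\lfloor y(K)\rfloor,\lceil y(K)\rceil\}$ and $\E|C\cap K|=y(K)$.
\item[(b)] For every value of $C$ and every nonempty $S\subseteq K$,
\[
|C\cap K\cap B(S,1200\,r_j)|\ \ge\ \min\{|C\cap K|,\ y(S)+1\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We construct a linear order of $F$ and sample along it.

\emph{Heads.} Each component $K\in\K_j$ has a subset $H(K)$, its \emph{head}, of diameter at most $10r_j$, such that
\begin{equation}\label{head}
H(K)=K\quad\text{or}\quad y(H(K))\ge1 .
\end{equation}
If $K$ is a single site, including at level $-1$, take $H(K)=K$. Otherwise choose $v\in U_K$ and take $H(K)=K\cap B(v,5r_j)$. If every ball of level $j$ in $K$ meets $B(v,r_j)$, then $H(K)=K$. If not, by connectivity there is a ball at distance exactly two from $B(v,r_j)$ in the intersection graph of these balls. It is disjoint from $B(v,r_j)$, and both balls lie in $H(K)$. Hence $y(H(K))\ge1$.

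\emph{Blocks.} Let $K\in\K_j$ have more than one site, and write $r=r_j$. Partition $K$ into \emph{atoms}: the heads of its children, and the remaining single sites. An atom has diameter at most $5r$. Enlarge each ball of level $j$ in $K$ to the union of the atoms that it meets. An enlarged ball has diameter at most $12r$ and mass at least $1/2$.

Choose a maximal family of pairwise disjoint enlarged balls. Every atom outside this family lies in an enlarged ball that meets a chosen one; attach the atom to that chosen one. This partitions $K$ into \emph{blocks}. Each block is a union of atoms, has mass at least $1/2$, and has diameter at most $36r$.

Call two blocks adjacent if a ball of level $j$ meets both. This graph is connected. The vertices of any connected graph can be listed in polynomial time so that consecutive vertices are at graph distance at most three \cite{sek}. List the blocks in this way. Any two sites in consecutive blocks are then within distance $4\cdot36r+3\cdot2r=150r$.

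\emph{The order and the sampling.} Order the children of $K$ by the position of the block that contains their head, breaking ties arbitrarily. Order $\K_J$ arbitrarily. Together these choices give a linear order of $F$ in which every component is an interval.

Following this order, divide $[0,k)$ into half-open segments of lengths $y_c$. Choose $\theta$ uniformly in $[0,1)$, and let $C$ consist of the sites whose segment meets $\theta+\mathbb Z$. Since $y_c\le1$, we have $|C|=k$, and there are at most $|F|+1$ outcomes. For every interval $W$ of the order,
\begin{equation}\label{disc}
\big|\,|C\cap W|-y(W)\big|<1,\qquad \E|C\cap W|=y(W).
\end{equation}
This proves (a).

\emph{Proof of (b).} We use induction on the level. For a single site we have $S=K$, and the inequality holds with any radius. Let $K\in\K_j$ have more than one site, and let $r=r_j$. Let $S'$ be the union of all blocks that are at most four positions away from a block meeting $S$. Then $S\subseteq S'\subseteq B(S,600r)$. If $S'=K$, we are done.

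Otherwise $S'$ consists of $\rho\ge1$ maximal runs of consecutive blocks. Each run has an end that is not an end of the whole list, and the four blocks at that end do not meet $S$. Hence
\begin{equation}\label{gain}
y(S')\ge y(S)+2\rho .
\end{equation}

Let $K'$ be a child that meets $S'$, and put $\Delta(K')=|C\cap K'|-y(K')$. By \eqref{disc}, $|\Delta(K')|<1$. By induction, the number of sites of $C\cap K'$ within distance $600r$ of $S'$ is at least
\[
\nu(K')=\min\{y(K')+\Delta(K'),\ y(S'\cap K')+1\}.
\]
If $H(K')\subseteq S'$, we use the bound $\nu(K')\ge y(S'\cap K')+\Delta(K')$. Otherwise $H(K')$ is disjoint from $S'$, because it lies in one block. Then $H(K')\ne K'$, so \eqref{head} gives $y(K')\ge y(S'\cap K')+1$, and hence $\nu(K')\ge y(S'\cap K')$. Summing over the children that meet $S'$,
\[
|C\cap K\cap B(S,1200r)|\ \ge\ y(S')+\sum_{K':\,H(K')\subseteq S'}\Delta(K').
\]
The children whose heads lie in one run form an interval of the order. By \eqref{disc}, the last sum is therefore at least $-\rho$. By \eqref{gain}, the right side is at least $y(S)+\rho\ge y(S)+1$.
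\end{proof}

A \emph{witness of level $j$} for a realization $x$ is a pair $(I,t)$, with $I\subseteq[n]$ and $t\in\{L,\dots,n\}$, such that
\begin{equation}\label{wit}
|I|-L\,y(B(x_I,r_j))\ >\ e(I,t),\qquad\text{where}\quad e(I,t)=\frac12\Big(t+\frac{\epsilon|I|}{t}\Big).
\end{equation}
Observe that
\begin{equation}\label{amgm}
e(I,t)\ge\max\{L/2,\ \sqrt{\epsilon|I|}\}.
\end{equation}
For fixed $t$, maximizing $(1-\frac{\epsilon}{2t})|I|-L\,y(B(x_I,r_j))$ over $I$ is a maximum-weight closure problem, and is solved by one minimum cut. So a witness can be found in polynomial time if there is one.

\begin{lemma}\label{hall}
Let $C$ be any outcome of Lemma \ref{round}, let $j$ be a level, and let $x$ be a realization such that
\begin{enumerate}
\item[(i)] $x_i\in D_j$ for all $i$;
\item[(ii)] $N(U_K)\le L|C\cap K|$ for all $K\in\K_j$;
\item[(iii)] $x$ has no witness of level $j$.
\end{enumerate}
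Then $\cost^+(x,C)\le1201\,r_j$.
\end{lemma}

\begin{proof}
Put $\Gamma(I)=C\cap B(x_I,1201r_j)$. Consider a network in which each point $i$ supplies one unit and may send it to any center in $\Gamma(\{i\})$. Each center has an arc of capacity $L$ to the sink and an arc of capacity $1$ to a common overflow node. The overflow node has an arc of capacity $b$ to the sink. Integral flows of value $n$ give almost feasible assignments. By the max-flow min-cut theorem, it suffices to prove that for every $I\subseteq[n]$,
\begin{equation}\label{cut}
|I|\le L|\Gamma(I)|+\min\{|\Gamma(I)|,\,b\}.
\end{equation}

By (i), the sets $I_K=\{i\in I:x_i\in U_K\}$ partition $I$. For each nonempty $I_K$ put
\[
S_K=B(x_{I_K},r_j)\subseteq K,\qquad C_K=C\cap K\cap B(S_K,1200r_j).
\]
The sets $S_K$ are nonempty, and the sets $C_K$ are disjoint subsets of $\Gamma(I)$. If $C_K=C\cap K$, then $|I_K|\le L|C_K|$ by (ii). For each remaining component, Lemma \ref{round}(b) gives $|C_K|\ge y(S_K)+1$.

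If no component remains, \eqref{cut} follows. Otherwise let $I'$ be the union of the remaining sets $I_K$, and let $m$ be the sum of the corresponding $|C_K|$. Then $y(B(x_{I'},r_j))\le m-1$, so (iii) gives
\[
|I'|\le L(m-1)+\frac12\Big(t+\frac{\epsilon|I'|}{t}\Big)\qquad\text{for all }t\in\{L,\dots,n\}.
\]
Taking $t=L$, we get $|I'|\le\frac{2L^2}{2L-1}\,m\le(L+1)m$. Taking $t=L+b$, which satisfies $\sqrt{\epsilon n}\le t\le n$, we get $|I'|\le L(m-1)+t=Lm+b$. Adding the components with $C_K=C\cap K$ proves \eqref{cut}.
\end{proof}

\subsection*{Finding the fractional solution}

Let $R>0$. We call the triple $(r_0,J,R)$ \emph{attainable} if there is a set $C^*$ of $k$ sites for which the probabilities $q_j=\Pr[\cost(X,C^*)>r_j]$ satisfy
\begin{equation}\label{att}
q_0\le1/4,\qquad \sum_{j=0}^Jr_jq_j\le2R .
\end{equation}
In that case we fix one such $C^*$ and denote its indicator vector by $y^*$. The numbers $r_0$ and $R$ are rational and are counted as part of the input.

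Given $y\in Q$ and its components, define a function of $z\in Q$ by
\[
\Phi_y(z)=\sum_{j=0}^J r_j\Big[\sum_{i=1}^n\E\big(1-z(B(X_i,r_j))\big)^+\ +\sum_{K\in\K_j}T_{U_K}(z(K))\Big].
\]
We look for a fractional solution $y$ with three properties:
\begin{enumerate}
\item[(A)] $y(K)\ge m_{U_K}$ for all levels $j$ and all $K\in\K_j$;
\item[(B)] $\Phi_y(y)\le8R$;
\item[(C)] $\sum_jr_j\Pr[X\text{ has a witness of level }j]\le14R/\epsilon$.
\end{enumerate}
The first two can be checked exactly. Plain sampling cannot check (C), since an exponentially small probability may be multiplied by an exponentially large radius. The next lemma deals with this. Put $\Lambda=64|F|^2R+2|F|r_0$.

\begin{lemma}\label{sample}
Suppose that $y$ satisfies (B), and let $j$ be a level. In polynomial time one can generate a random realization $x$ with a weight $w$ such that $0\le r_jw\le\Lambda$ and
\[
\E[wf(x)]=\E f(X)
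\]
for every function $f$ that vanishes on the realizations with no witness of level $j$. The encoding length of $w$ has a polynomial bound that does not depend on $y$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil\log_2(2|F|)\rceil$. If $j<\ell$, draw $x$ from the distribution of $X$ and put $w=1$.

Otherwise let $j'=j-\ell$. For $K\in\K_{j'}$ put $a_K=\lfloor y(K)+1/(2|F|)\rfloor$. Consider the events
\begin{equation}\label{events}
X_i\notin D_{j'}\quad(i\in[n]),\qquad\qquad N(U_K)>La_K\quad(K\in\K_{j'}).
\end{equation}
We claim that a realization $x$ in none of these events has no witness of level $j$. Two sites of $K\in\K_{j'}$ are linked by a chain of at most $|F|-1$ balls. Hence $K\subseteq B(v,2|F|r_{j'})\subseteq B(v,r_j)$ for every $v\in U_K$. For any $I$, summing over the components for which $U_K$ meets $x_I$ gives
\[
|I|\le\sum La_K\le L\,y(B(x_I,r_j))+L/2 .
\]
By \eqref{amgm}, this proves the claim.

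Let $\sigma$ be the sum of the probabilities of the events \eqref{events}. We have
\[
\Pr[X_i\notin D_{j'}]\le2\,\E\big(1-y(B(X_i,r_{j'}))\big)^+,\qquad T_{U_K}(a_K)\le2|F|\,T_{U_K}(y(K)).
\]
The second inequality follows from monotonicity if $a_K\ge y(K)$. If $a_K<y(K)$, then $y(K)<a_K+1-1/(2|F|)$, so $a_K$ has weight at least $1/(2|F|)$ in the interpolation at $y(K)$. Now (B) and $2^\ell\le4|F|$ give
\[
\sigma\le 16|F|R/r_{j'}\le64|F|^2R/r_j .
\]

If $\sigma=0$, return any $x$ with $w=0$. Otherwise, as in \cite{klm}, choose one of the events \eqref{events} with probability proportional to its probability, and draw $x$ conditioned on it. This is done one coordinate at a time, computing the conditional probabilities by dynamic programming. Put $w=\sigma/u(x)$, where $u(x)$ is the number of events \eqref{events} that contain $x$. A realization $x$ is produced with probability $\Pr[X=x]\,u(x)/\sigma$. Together with the claim, this gives the required identity.
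\end{proof}

\begin{lemma}\label{key}
There is a randomized algorithm, with running time polynomial in the input size, $J$ and $r_0/R$, that with high probability either correctly reports that $(r_0,J,R)$ is not attainable, or returns a set $C$ of $k$ sites with
\begin{equation}\label{out}
\sum_{j=0}^Jr_j\Pr[\cost^+(X,C)>1201\,r_j]\le 30R/\epsilon .
\end{equation}
\end{lemma}

\begin{proof}
We describe a procedure that, given $y\in Q$, either accepts $y$ or returns a linear inequality violated by $y$. Except with small probability, an accepted $y$ satisfies (A)--(C), and a returned inequality holds for $y^*$ when the triple is attainable. Statements about $y^*$ below refer to the attainable case.

\emph{Testing (A) and (B).} Apply Lemma \ref{count}(b) and (c) at each level, using $B(U_K,r_j)\subseteq K$ and $q_j\le q_0\le1/4$. We obtain
\[
y^*(K)\ge m_{U_K}\ \text{ for all }K,\qquad \Phi_y(y^*)\le\sum_j4r_jq_j\le8R .
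\]
If (A) fails for some $K$, return $z(K)\ge m_{U_K}$.

Suppose that (A) holds and (B) fails. By Lemma \ref{count}(a), every summand of $\Phi_y$ is convex and piecewise linear on the region where $z(K)\ge m_{U_K}$ for all $K$. This region contains $y$ and $y^*$. Replace each summand by a linear piece that is active at $y$; for $T_{U_K}$ use the piece on $[\lfloor y(K)\rfloor,\lfloor y(K)\rfloor+1]$. The resulting affine function $\Phi'$ satisfies $\Phi'(y)>8R\ge\Phi'(y^*)$. Return $\Phi'(z)\le8R$.

\emph{Testing (C).} Suppose that (A) and (B) hold. If $x$ has a witness of level $j$, find one, $(I,t)$, by a fixed deterministic method and define
\[
h_{j,x}(z)=2\,\frac{|I|-L\,z(B(x_I,r_j))}{e(I,t)}-1 .
\]
By \eqref{wit}, $h_{j,x}(y)>1$. If there is no witness, put $h_{j,x}=0$. Let $g_j$ be the function of Lemma \ref{tal} for $C^*$ and $r_j$. When there is a witness, \eqref{amgm} gives
\[
h_{j,x}(y^*)\le \frac{2g_j(x)}{\sqrt\epsilon}-1\le \frac{g_j(x)^2}{\epsilon}.
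\]
The last bound also holds when $h_{j,x}=0$. Moreover $|h_{j,x}(y^*)|\le4k+1$, because $n\le kL$ and $e(I,t)\ge L/2$.

For each level $j$, draw $M$ independent pairs $(x,w)$ by Lemma \ref{sample}. Put
\[
\hat p=\frac1M\sum_j\sum_{(x,w)}r_jw\,\mathbf 1[x\text{ has a witness of level }j],\qquad
\hat h(z)=\frac1M\sum_j\sum_{(x,w)}r_jw\,h_{j,x}(z).
\]
Then $\hat h$ is affine and $\hat h(y)\ge\hat p$. The expectation of $\hat p$ is the left side of (C), and
\[
\E\,\hat h(y^*)=\sum_jr_j\,\E\,h_{j,X}(y^*)\le\sum_j\frac{6r_jq_j}{\epsilon}\le\frac{12R}{\epsilon}.
\]
Each of $\hat p$ and $\hat h(y^*)$ is an average of $M$ independent variables of absolute value at most $(J+1)(4k+1)\Lambda$. Let $s$ be a confidence parameter. By Hoeffding's inequality, $M=O\big(s(J+1)^2k^2\Lambda^2/R^2\big)$ suffices for both to be within $R$ of their expectations, except with probability $2^{-s}$. Assume that this happens. If $\hat p\le13R/\epsilon$, accept $y$; then (C) holds. Otherwise return the inequality $\hat h(z)\le13R/\epsilon$, which $y$ violates and $y^*$ satisfies.

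\emph{The ellipsoid method.} The coefficients of the returned inequalities depend on $y$ only through the choice of sets and of polynomially bounded integers. So their encoding lengths have a polynomial bound independent of $y$. Run the ellipsoid method for rational polyhedra \cite[Chapter 6]{gls} with the constraints of $Q$ and this procedure, using fresh samples in every call. After polynomially many calls, it either reaches an accepted point or establishes that the returned inequalities have no common solution in $Q$. In the second case we report that the triple is not attainable. This is correct if no call erred, since otherwise $y^*$ would be a common solution. The number of calls is polynomial in $s$ and the other parameters, so a polynomially large $s$ makes the total error probability exponentially small.

\emph{Rounding.} Let $y$ be accepted, and apply Lemma \ref{round}. By part (a) of that lemma and the linear interpolation, $\E\,T_{U_K}(|C\cap K|)=T_{U_K}(y(K))$. So by trying all outcomes we find one with
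\[
\sum_jr_j\sum_{K\in\K_j}T_{U_K}(|C\cap K|)\le\sum_jr_j\sum_{K\in\K_j}T_{U_K}(y(K)).
\]
For this $C$, Lemma \ref{hall} and the union bound show that $\Pr[\cost^+(X,C)>1201r_j]$ is at most
\[
2\sum_i\E\big(1-y(B(X_i,r_j))\big)^++\sum_{K\in\K_j}T_{U_K}(|C\cap K|)+\Pr[X\text{ has a witness of level }j].
\]
Multiply by $r_j$ and sum over $j$. By (B) and (C), the total is at most $2\Phi_y(y)+14R/\epsilon\le30R/\epsilon$.
\end{proof}

\subsection*{Proof of Theorem \ref{main}}

Let $d_{\max}$ be the largest distance in the input; we may assume that it is positive. For $R>0$, put $r_0=4R$, and let $J\ge 0$ be least with $r_J\ge d_{\max}$.

If $R\ge\opt$, the triple $(r_0,J,R)$ is attainable. Indeed, for an optimal set $C^*$, Markov's inequality gives $q_0\le1/4$, and
\[
\sum_jr_jq_j\le\sum_j2\int_{r_j/2}^{r_j}\Pr[\cost(X,C^*)>r]\,dr\le2\,\opt .
\]
For any $R$, a set $C$ that satisfies \eqref{out} has
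\begin{equation}\label{final}
\Ecost^+(C)\le1201\Big(r_0+\sum_{j=0}^Jr_j\Pr[\cost^+(X,C)>1201r_j]\Big)\le\frac{1201\cdot34\,R}{\epsilon}<\frac{5\cdot10^4R}{\epsilon}.
\end{equation}
Here we split the integral of the tail of $\cost^+(X,C)$ at the points $1201r_j$ and used $\cost^+\le d_{\max}$.

Let $\kappa$ be the smallest positive distance times the smallest positive probability of a realization. It has polynomial encoding length, and every expected cost is either zero or at least $\kappa$. Run Lemma \ref{key} with $R=R_0,2R_0,4R_0,\dots$, where $R_0=\epsilon\kappa/10^5$, and stop when it first returns a set $C$ or after the first run with $R\ge d_{\max}$. There are polynomially many runs. In each of them $J$ is polynomially bounded and $r_0/R=4$. With a large enough confidence parameter, all runs are correct with high probability. Since $\opt\le d_{\max}$, a set is then returned.

If $C$ is returned for $R=R_0$, then \eqref{final} gives $\Ecost^+(C)<\kappa$, so $\Ecost^+(C)=0$. Otherwise the preceding triple was not attainable. Hence $R/2<\opt$, and \eqref{final} gives $\Ecost^+(C)\le10^5\opt/\epsilon$. \qed

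\subsection*{Proofs of Theorem \ref{exact} and Theorem \ref{chance}}

For Theorem \ref{exact}, apply Theorem \ref{main} with $\epsilon=\min\{1,L^2/n\}$. Then $b=0$, so every almost feasible assignment is feasible.

For Theorem \ref{chance}, apply Lemma \ref{key} with $r_0=r$, $J=0$ and $R=\delta r/2$. The hypothesis gives \eqref{att}, and \eqref{out} divided by $r$ is the conclusion. \qed

\subsection*{Proof of Theorem \ref{obs}}

We use the triangle inequality argument of \cite{aj}, with a conditional sample in place of the expected points. After seeing $Y$, draw $X'$ from the conditional distribution of $X$ given $Y$, conditionally independently of $X$. Output an almost feasible assignment $A$ that attains $\cost^+(X',C)$.

Let $A_Y^*$ be the assignment rule of a solution with cost $\opt_Y$. For every $i$,
\[
d(X_i,A(i))\le d(X_i,A^*_Y(i))+d(A^*_Y(i),X'_i)+d(X'_i,A(i)).
\]
The pairs $(X,Y)$ and $(X',Y)$ have the same distribution. Taking maxima over $i$ and then expectations,
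\[
\E\max_id(X_i,A(i))\le2\,\opt_Y+\Ecost^+(C).
\]
Finally $\opt\le\opt_Y$, because the unassigned version uses the best feasible assignment in each realization. \qed

\section{Conclusion}

For independent uncertain points and a uniform capacity, the $k$-center problem has a constant-factor approximation in every metric space, with exactly $k$ centers and an overload of one point on at most $\sqrt n$ of them. The same centers serve the assigned version, the unassigned version, and all versions between the two.

We have not shown that the overload can be removed at a constant factor for every $L$. Without overload our factor is $O(1+n/L^2)$, and we know of no hardness result that makes the extra point necessary. The proof also relies on all capacities being equal, since one additional center must supply $L$ additional places. Nonuniform capacities remain open, as does a constant small enough for practical use.

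\begin{thebibliography}{99}
\small

\bibitem{asy} S. Agrawal, A. Saberi, and Y. Ye. Stochastic combinatorial optimization under probabilistic constraints. arXiv:0809.0460, 2008.

\bibitem{ali} S. Alipour. Improved constant approximation factor algorithms for $k$-center problem for uncertain data. arXiv:1809.08549, 2018.

\bibitem{aj} S. Alipour and A. Jafari. Improvements on the $k$-center problem for uncertain data. In \emph{PODS}, 2018. arXiv:1708.09180.

\bibitem{an} H.-C. An, A. Bhaskara, C. Chekuri, S. Gupta, V. Madan, and O. Svensson. Centrality of trees for capacitated $k$-center. \emph{Math. Program.}, 154, 2015.

\bibitem{aggn} B. Anthony, V. Goyal, A. Gupta, and V. Nagarajan. A plant location guide for the unsure: approximation algorithms for min-max location problems. \emph{Math. Oper. Res.}, 35, 2010.

\bibitem{bkp} J. Bar-Ilan, G. Kortsarz, and D. Peleg. How to allocate network centers. \emph{J. Algorithms}, 15, 1993.

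\bibitem{taxi} I. Caragiannis, K. Kollias, M. Roghani, A. Schild, and A. K. Sinop. The robotaxi placement problem: minimizing expected ETA for stochastic demand. arXiv:2605.15745, 2026.

\bibitem{carr} R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In \emph{SODA}, 2000.

\bibitem{cl} M. Charikar and S. Li. A dependent LP-rounding approach for the $k$-median problem. In \emph{ICALP}, 2012.

\bibitem{cm} G. Cormode and A. McGregor. Approximation algorithms for clustering uncertain data. In \emph{PODS}, 2008.

\bibitem{chk} M. Cygan, M. Hajiaghayi, and S. Khuller. LP rounding for $k$-centers with non-uniform hard capacities. In \emph{FOCS}, 2012.

\bibitem{dar} J. N. Darroch. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.}, 35, 1964.

\bibitem{dr} D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. \emph{Random Structures Algorithms}, 13, 1998.

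\bibitem{gmmm} J. Gelten, M. Monemizadeh, N. M\"uller, and A. Munteanu. A linear-time approximation scheme for probabilistic $k$-center in high dimensions. arXiv:2612.32983, 2026.

\bibitem{gon} T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoret. Comput. Sci.}, 38, 1985.

\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{gm} S. Guha and K. Munagala. Exceeding expectations and clustering uncertain data. In \emph{PODS}, 2009.

\bibitem{hs} D. S. Hochbaum and D. B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. \emph{J. ACM}, 33, 1986.

\bibitem{hl15} L. Huang and J. Li. Approximating the expected values for combinatorial optimization problems over stochastic points. In \emph{ICALP}, 2015.

\bibitem{hl17} L. Huang and J. Li. Stochastic $k$-center and $j$-flat-center problems. In \emph{SODA}, 2017.

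\bibitem{js} K. Jogdeo and S. M. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. \emph{Ann. Math. Statist.}, 39, 1968.

\bibitem{klm} R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. \emph{J. Algorithms}, 10, 1989.

\bibitem{ks} S. Khuller and Y. J. Sussmann. The capacitated $k$-center problem. \emph{SIAM J. Discrete Math.}, 13, 2000.

\bibitem{li} S. Li. On uniform capacitated $k$-median beyond the natural LP relaxation. In \emph{SODA}, 2015.

\bibitem{madow} W. G. Madow. On the theory of systematic sampling, II. \emph{Ann. Math. Statist.}, 20, 1949.

\bibitem{sek} M. Sekanina. On an ordering of the set of vertices of a connected graph. \emph{Publ. Fac. Sci. Univ. Brno}, 412, 1960.

\bibitem{tal} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 81, 1995.

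\end{thebibliography}
\end{document}
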